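# The Sampling Closure and the Cost of Estimating All of It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-objective pps sample taken for $m$ objectives gives the same statistical guarantees for other statistics, which form its *sampling closure*. Cohen showed that the closure contains all nonnegative linear combinations of the objectives. We determine it exactly: the statistics that are served on every data set are the monotone (semi)norms of the objectives.

We then find the summary size needed to estimate the full-data sums of all these statistics simultaneously, within relative error $\epsilon$. For $m\ge2$ and $\epsilon$ below an absolute constant, the worst case lies between $(c/\epsilon)^{(m-1)/2}$ and $(C/\epsilon)^{(m-1)/2}$ weighted keys, where $c,C$ are absolute constants. The lower bound also holds, in bits, for arbitrary summaries. The upper bound extends to all norms on $\mathbb R^m$.

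For independent sampling with inverse probability estimates and fixed $m$, the worst-case size is $\Theta(\epsilon^{-2})$ for $m\le4$, $\Theta(\epsilon^{-2}\log(1/\epsilon))$ for $m=5$, and $\Theta(\epsilon^{-(m-1)/2})$ for $m\ge6$. Multi-objective pps probabilities attain all three bounds.

## 1 Introduction

A sample is usually drawn before its uses are known. Suppose each key $x$ has a value $w_x$, and we expect queries
$$\mathrm{sum}(f;H)=\sum_{x\in H}f(w_x),$$
where $H$ is a segment of the keys and $f$ belongs to a set $F$ of objectives. A multi-objective sample [7, 8] answers each such query as accurately as a weighted sample dedicated to $f$.

The sample also serves statistics that nobody requested. Cohen [7] calls their set the *sampling closure* $\overline F$, and proves that it contains the nonnegative span of $F$. The closure can be larger than the span.

**Example 1.1.** Four jobs each have a bandwidth and a computation cost, and these are our two objectives. The multi-objective base probability of a job is the larger of its shares of the two totals. The last two rows give its share under two other statistics.

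| value | $(8,0)$ | $(0,6)$ | $(3,4)$ | $(1,2)$ |
|---|---|---|---|---|
| base probability | 0.67 | 0.50 | 0.33 | 0.17 |
| Euclidean length | 0.38 | 0.28 | 0.24 | 0.11 |
| minimum | 0 | 0 | 0.75 | 0.25 |

The base probabilities cover the needs of Euclidean length, although it is outside the span. They do not cover the minimum.

We ask how far the closure extends and how much of it can be estimated at once. A *ForEach* guarantee bounds the error of any one statistic, and a *ForAll* guarantee bounds the largest error. Section 9 of [7] states that size parameter $\epsilon^{-2}\log|F|$ gives ForAll over $\overline F$. That union bound is valid for the span. For the whole closure, we show that $O(\epsilon^{-2})$ suffices in the worst case exactly when $|F|\le4$, and that the dependence on $|F|$ is exponential for small constant $\epsilon$.

The closest earlier bounds come from the metric entropy of convex bodies and functions, due to Dudley [9] and Bronshtein [6]. With standard chaining, as used for example in [12], they give sample sizes $O(\epsilon^{-2})$ for $m\le4$, $O(\epsilon^{-2}\log^2(1/\epsilon))$ for $m=5$, and $O_m(\epsilon^{-(m-1)/2})$ for $m\ge6$. We improve on this in three ways:

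- The dependence on $m$ becomes single exponential, which is optimal.
- The exponent $(m-1)/2$ is reached for $m\le5$ as well, by selecting keys dependently.
- For $m=5$ we find the exact logarithmic factor for independent sampling, with no density or regularity assumption on the data.

For comparison, $O(m\log m/\epsilon^2)$ keys suffice for the functions $|\langle a,\cdot\rangle|$ [16]. Replacing sums by maxima leads to polytope approximation, where Naszódi, Nazarov and Ryabogin [13] obtain $e^{O(m)}\epsilon^{-(m-1)/2}$ vertices. Exponential lower bounds for a related problem about subspaces of $L_1$ appear in [10].

### 1.1 Organization

Section 2 fixes definitions. Section 3 identifies the closure and gives the exact variance penalty for statistics outside it. Section 4 proves the matching bounds on ForAll summary size. Section 5 treats independent samples, and Section 6 concludes. The appendix proves the Gaussian estimate needed for five objectives.

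## 2 Multi-objective pps samples

Values lie in a set $W$. A data set is a finite set of keys, whose values may repeat. We write $\mathrm{sum}(f)$ for the sum over all keys.

Let $F=\{g_1,\dots,g_m\}$, where $g_i:W\to[0,\infty)$ and no $g_i$ is identically zero. The multi-objective pps sample $S$ with parameter $k$ includes keys independently, with probabilities
$$p_x=\min\{1,k\pi_x\},\qquad \pi_x=\max_i\frac{g_i(w_x)}{\mathrm{sum}(g_i)},$$
where $0/0=0$. Its expected size is at most $mk$. We use the inverse probability estimator
$$\widehat{\mathrm{sum}}(f;H)=\sum_{x\in S\cap H}f(w_x)/p_x .$$

For nonzero $f:W\to[0,\infty)$, let $\rho_F(f)$ be the least $\rho\le\infty$ such that, for every data set, every $k$ and every $H$, the estimator is unbiased and
$$\mathrm{var}\big[\widehat{\mathrm{sum}}(f;H)\big]\le\rho\,\frac{\mathrm{sum}(f;H)\,\mathrm{sum}(f)}{k}.\tag{1}$$
The guarantee of a dedicated sample is (1) with $\rho=1$. Accordingly, $\overline F$ consists of $0$ and all $f$ with $\rho_F(f)\le1$. Fixing the data set in this definition would only enlarge the closure, so our size lower bounds apply to that reading too.

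The *ForAll error* of a summary is
$$\sup_{f\in\overline F,\ \mathrm{sum}(f)>0}\left|\frac{\widehat{\mathrm{sum}}(f)}{\mathrm{sum}(f)}-1\right| .$$
For a random sample, its root mean square is denoted $\mathrm{NRMSE}_a$, as in [7].

Throughout, "norm" includes seminorms. A *monotone norm* has the form $N(y)=\max_{a\in A}\sum_i a_i|y_i|$ for a compact $A\subset\mathbb R_+^m$. Euclidean length is $|y|$. The constants $c,C$, and those hidden by $\lesssim$, are absolute and may change between occurrences.

## 3 The Sampling Closure

Write $g=(g_1,\dots,g_m)$ and define
$$f^\flat(w)=\max\{\langle a,g(w)\rangle:\ a\in\mathbb R_+^m,\ \langle a,g(v)\rangle\le f(v)\text{ for all }v\in W\}.$$
This is the largest monotone norm of $g$ that lies below $f$. The upper bound in the next theorem is a sensitivity argument in the style of Langberg and Schulman [11]. The lower bound shows that nothing further can be added to the closure.

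**Theorem 3.1.** *For every nonzero $f\ge0$,*
$$\rho_F(f)=\sup_{w:\,f(w)>0}\frac{f(w)}{f^\flat(w)}.$$
*In particular, $\overline F=\{N\circ g: N\text{ is a monotone norm}\}$.*

*Proof.* Suppose $f\le\rho f^\flat$, and let $a$ attain $f^\flat(w_x)$. Then
$$f(w_x)\le\rho\sum_i a_ig_i(w_x)\le\rho\,\pi_x\sum_i a_i\,\mathrm{sum}(g_i)\le\rho\,\pi_x\,\mathrm{sum}(f).$$
So the estimator is unbiased, and its variance $\sum_{x\in H}f(w_x)^2(1/p_x-1)$ satisfies (1).

Conversely, suppose $\rho=\rho_F(f)<\infty$ and $f(w)>0$. By unbiasedness, $I=\{i:g_i(w)>0\}$ is nonempty. Take a data set containing $w$, with counting measure $\mu$, and replicate it $r$ times. Apply (1) with $k=1$ to a segment consisting of one key of value $w$. Letting $r\to\infty$ gives
$$\min_{i\in I}\frac{\mu(g_i)}{g_i(w)}\le\rho\,\frac{\mu(f)}{f(w)} .$$
By scaling and continuity, this holds for all finitely supported measures $\mu\ge0$.

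The vectors $\big(\mu(g_i)/g_i(w)-\rho\mu(f)/f(w)\big)_{i\in I}$ therefore form a convex cone that misses the open positive orthant. By separation, some probability vector $\lambda$ has nonpositive inner product with all of them. Taking $\mu$ to be a point mass shows that $a_i=\lambda_if(w)/(\rho g_i(w))$, extended by zero outside $I$, is feasible in the definition of $f^\flat$. Hence $f^\flat(w)\ge f(w)/\rho$. ∎

## 4 ForAll summaries of the closure

By Theorem 3.1, a sample of expected size at most $m\epsilon^{-2}$ gives ForEach for every monotone norm of the objectives. ForAll costs much more. Put $d=m-1$.

**Theorem 4.1.** *Let $m\ge2$ and $0<\epsilon<1/2$.*

*(a) For any finite family of vectors $y_x\in\mathbb R^m$ there are weights $a_x\ge0$, at most $(C/\epsilon)^{d/2}$ of them nonzero, such that every norm $N$ satisfies*
$$(1-\epsilon)\sum_xN(y_x)\le\sum_xa_xN(y_x)\le(1+\epsilon)\sum_xN(y_x).$$

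*(b) If $|F|=m\ge6$, then on every data set a multi-objective pps sample of expected size at most $(C/\epsilon)^{d/2}$ has $\mathrm{NRMSE}_a\le\epsilon$.*

*(c) Let $F$ be the coordinate functions on $\mathbb R_+^m$, and let $\epsilon\le c$. On some data set, ForAll error $\epsilon$ requires $(c/\epsilon)^{d/2}$ weighted keys. Any summary scheme that achieves this error with probability $2/3$ on every data set needs $(c/\epsilon)^{d/2}$ bits in the worst case.*

We first choose coordinates in which
$$\sum_x\|y_x\|_1\le m,\qquad\text{and}\qquad \mathrm{sum}(N)=1\ \Longrightarrow\ N\le\|\cdot\|_1\tag{2}$$
for the norms of interest.

- For the closure, take $y_{x,i}=g_i(w_x)/\mathrm{sum}(g_i)$. Every nonnegative linear form below $N$ then has coefficient sum at most $1$.
- For arbitrary vectors and norms, take coordinates from an Auerbach basis of the norm $a\mapsto\sum_x|\langle a,y_x\rangle|$. Every linear form below $N$ then has coefficients in $[-1,1]$.

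In degenerate cases we pad with zero coordinates, which the norms ignore. In both settings we sample with $p_x=\min\{1,k\|y_x\|_\infty\}$. For the closure, these are the multi-objective pps probabilities.

Let $\mathcal N$ be the convex set of norms with $\|\cdot\|_1/m\le N\le2\|\cdot\|_1$. Every norm $N\le\|\cdot\|_1$ is a difference of two members of $\mathcal N$:
$$N=(N+\|\cdot\|_1/m)-\|\cdot\|_1/m.\tag{3}$$

### 4.1 Counting norms

The next lemma is a form of Bronshtein's bound [6] with relative error and absolute constants. For fixed accuracy, compare Pisier [15]. The proof smooths each norm in coordinates chosen for that norm.

We use Milman's ellipsoid theorem [14, Chapter 7]: for every symmetric convex body $B\subset\mathbb R^m$ there is an ellipsoid $\mathcal E$ such that $e^{Cm}$ translates of $\mathcal E$ cover $B$, and $e^{Cm}$ translates of the polar $\mathcal E^\circ$ cover $B^\circ$.

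**Lemma 4.2.** *For $0<\delta\le1$, the set $\mathcal N$ can be partitioned into at most $\exp((C/\delta)^{d/2})$ classes, in each of which any two norms agree within a factor $e^\delta$.*

*Proof.* Put $r=c\sqrt\delta$. We assign to each $N$ a record of $(C/r)^d$ bits. Let $B$ be the unit ball of $N$.

*Coordinates.* Apply Milman's theorem to $B$. Considering the covers of line segments gives $e^{-Cm}B\subset\mathcal E\subset e^{Cm}B$. Since $N\in\mathcal N$, rounding a matrix of $\mathcal E$ to $O(m^3)$ bits changes $\mathcal E$ by at most a factor $2$. Record this matrix, and use coordinates in which the rounded ellipsoid is the unit ball. Then $C^m$ unit balls cover $D=B+B^\circ$.

The part of $\partial D$ in one such ball can be covered by $(C/r)^d$ balls of radius $r$. Indeed, nearest-point projection maps the sphere onto the boundary of the intersection of $D$ with the ball, and it is a contraction.

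Fix a maximal $r$-separated set $Z\subset\mathbb R^m$, independent of $N$. Let $V$ consist of its points within distance $r$ of $\partial D$. Then $|V|\le(C/r)^d$. Since $\partial D$ is connected, so is the graph on $V$ that joins points at distance at most $2r$.

*The record.* The Moreau envelope
$$G(z)=\min_y\big\{\tfrac12N(y)^2+\tfrac12|z-y|^2\big\}$$
is homogeneous of degree $2$ and has a $1$-Lipschitz gradient. Walk along a spanning tree of $V$. At each vertex $z$, record $z$, the gradient $\nabla G(z)$ rounded to $Z$, and the value $G(z)$ rounded to a multiple of $r^2$.

By Taylor's formula, each entry has only $C^m$ possibilities given the preceding one. The first entry takes $O(m^2+m\log(1/r))$ bits. The total is $(C/r)^d$ bits.

*Accuracy.* Suppose $N$ and $N'$ have the same record. Then $|G-G'|\le Cr^2$ on $\partial D$, and by homogeneity on $D$. Let $N(y)=1$, and let $a\in B^\circ$ satisfy $\langle a,y\rangle=1$. At $z=y+a\in D$, the minimum defining $G$ is attained at $y$. Thus
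$$\tfrac12N'(y)^2\ge G'(z)-\tfrac12|a|^2\ge G(z)-\tfrac12|a|^2-Cr^2=\tfrac12-Cr^2 .$$
Exchanging $N$ and $N'$ completes the proof. ∎

### 4.2 Estimation quality of the pps sample

Let $\Delta(u)=\widehat{\mathrm{sum}}(u)-\mathrm{sum}(u)$, and let $\mathcal N'=\{N\in\mathcal N:\mathrm{sum}(N)\le2\}$. By (2) and (3), the largest relative error is at most $2\sup_{\mathcal N'}|\Delta|$. Let $H_j=(C2^j)^{d/2}$ be the exponent in Lemma 4.2 for $\delta=2^{-j}$.

**Lemma 4.3.** *If $k\ge mH_J$, then*
$$\Big(\mathsf E\sup_{N\in\mathcal N'}\Delta(N)^2\Big)^{1/2}\lesssim2^{-J}+\sqrt{\frac mk}\sum_{j=0}^J2^{-j}\sqrt{H_j}.\tag{4}$$

*Proof.* Only keys with $p_x<1$ contribute to $\Delta$, and they satisfy $N(y_x)/p_x\le2m/k$. Suppose $|u|\le\delta N$ for some $N\in\mathcal N'$. Then the independent summands of $\Delta(u)$ are bounded by $2\delta m/k$ and have total variance at most $4\delta^2m/k$. By Bernstein's inequality, for $1\le H\le k/m$, the maximum of $|\Delta(u)|$ over $e^{2H}$ such functions has root mean square $O(\delta\sqrt{Hm/k})$.

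At each accuracy $2^{-j}$, choose a representative in $\mathcal N'$ from every class that meets $\mathcal N'$. Let $N_j$ be the representative of $N$. Apply the preceding bound to the functions $N_0$ and $N_j-N_{j-1}$, using $|N_j-N_{j-1}|\lesssim2^{-j}N_j$. This bounds $\sup_N|\Delta(N_J)|$ by the sum in (4). Finally,
$$|\Delta(N-N_J)|\lesssim2^{-J}\big(\widehat{\mathrm{sum}}(N_J)+\mathrm{sum}(N_J)\big)\le2^{-J}\big(4+|\Delta(N_J)|\big).\qquad∎$$

*Proof of Theorem 4.1(b), and of (a) for $m\ge6$.* Choose $J$ so that $2^{-J}$ is a small constant multiple of $\epsilon$, and put $k=mH_J$. The terms of the sum in (4) grow with ratio $2^{d/4-1}\ge2^{1/4}$, so (4) is $O(2^{-J})$. The expected size is at most $m^2H_J\le(C/\epsilon)^{d/2}$. For (a), use accuracy $\epsilon/2$ and apply Markov's inequality to the size and the squared error. ∎

### 4.3 Dependent selection for at most five objectives

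Here we use Beck's partial coloring method [3], together with the entropy duality theorem of Artstein, Milman and Szarek [2]. It states that if $e^H$ unit balls cover a symmetric convex body $K$, then $e^{CH}$ translates of $CK^\circ$ cover the unit ball.

**Lemma 4.4.** *Let $2\le m\le5$, $n\ge C$, and $\sum_{i=1}^n\|v_i\|_1\le2m$. There is $\chi\in\{-1,0,1\}^n$, with at least $n/20$ entries equal to $-1$, such that $|\sum_i\chi_iN(v_i)|\lesssim n^{-2/d}$ for every norm $N\le\|\cdot\|_1$.*

*Proof.* We color only the $n'=\lfloor n/2\rfloor$ shortest vectors, which have length $O(1/n)$. Let $T\subset\mathbb R^{n'}$ be the convex set of evaluations of members of $\mathcal N$ on them. Let $K=T-T$, slightly enlarged if it has empty interior.

By Lemma 4.2, $K$ is covered by $\exp(2(C/\delta)^{d/2})$ balls of radius $C\delta/\sqrt n$. Take $\delta$ to be a large constant times $n^{-2/d}$. By duality, $2^{n'/10}$ translates of $C\delta K^\circ$ cover the ball of radius $\sqrt{n'}$. One of them contains $2^{0.9n'}$ sign vectors.

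A Hamming ball of radius $n'/4$ has at most $2^{0.82n'}$ points, so two of these sign vectors differ in at least $n'/4$ places. Let $\chi$ be half their difference, signed so that at least half its nonzero entries are $-1$. Then $\chi\in C\delta K^\circ$, and (3) gives the claim. ∎

*Proof of Theorem 4.1(a) for $m\le5$.* Start with the vectors $y_x$. While more than $s$ remain, replace each $v_i$ by $(1+\chi_i)v_i$ and discard zeros. The count falls geometrically, so the errors add up to $O(s^{-2/d})$. This is at most $\epsilon$ for $s=(C/\epsilon)^{d/2}$. The same bound for $N=\|\cdot\|_1$ shows inductively that the hypothesis of Lemma 4.4 is maintained. ∎

### 4.4 Lower bound on summary size

*Proof of Theorem 4.1(c).* We adapt the cap construction of Dudley [9]. Put $\delta=8\epsilon$, and let $U$ be a maximal set of unit vectors in $\mathbb R_+^m$ with pairwise inner products at most $1-\delta$. The orthant occupies a fraction $2^{-m}$ of the sphere. A cap of height $\delta$ occupies at most $\frac12(2\delta)^{d/2}$. Hence $|U|\ge(8\delta)^{-d/2}$.

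For $A\subset U$, consider the monotone norm given on $\mathbb R_+^m$ by
$$N_A(y)=\max\Big\{(1-\delta)|y|,\ \max_{u\in A}\langle u,y\rangle\Big\}.$$
It equals $1$ on $A$ and $1-\delta$ on $U\setminus A$.

Take $U$ as the data set, and suppose a weighted subset $S$ has $|S|\le|U|/2$. Then $N_S$ and $N_U$ receive the same estimate. The ratio of their sums is at most $1-\delta/2<(1-\epsilon)/(1+\epsilon)$, so one estimate fails.

For the bit bound, pair the points of $U$. Select one point from each pair according to a word of a binary code with relative distance $1/4$ and constant rate. This gives $2^{\Omega(|U|)}$ data sets $X$ of equal size. The sum of $N_X$ is $|X|$ on $X$, and at most $(1-2\epsilon)|X|$ on each of the others. A summary with ForAll error $\epsilon$ therefore identifies $X$. Doing so with probability $2/3$ takes $\Omega(|U|)$ bits, even with shared randomness. ∎

## 5 ForEach and ForAll for Poisson samples

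For a given data set, consider the least expected size of a Poisson sample, with arbitrary positive inclusion probabilities, whose inverse probability estimates have $\mathrm{NRMSE}_a\le\epsilon$. Let $s_m(\epsilon)$ be its supremum over all data sets and all sets of $m$ objectives.

**Theorem 5.1.** *For fixed $m\ge2$, as $\epsilon\to0$,*
$$s_m(\epsilon)=\begin{cases}\Theta(\epsilon^{-2})&m\le4,\\ \Theta(\epsilon^{-2}\log(1/\epsilon))&m=5,\\ \Theta(\epsilon^{-(m-1)/2})&m\ge6.\end{cases}$$
*The upper bounds are attained by multi-objective pps probabilities.*

*Proof for $m\ne5$.* For $m\ge6$, use Theorem 4.1, with Markov's inequality for the lower bound.

For $m\le4$ the series in (4) converges, so $k=C\epsilon^{-2}$ suffices. Conversely, on $n$ identical keys a sample of expected size $s$ has relative variance $n^{-2}\sum_x(1/p_x-1)\ge1/s-1/n$. ∎

### 5.1 Estimation quality with five objectives

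The appendix proves the following. Its points may be placed arbitrarily, which is what a worst-case sampling guarantee requires.

**Theorem 5.2.** *Let $x_1,\dots,x_n\in[0,1]^4$, and let $\gamma_i$ be independent standard Gaussians. Then*
$$\mathsf E\sup_f\sum_i\gamma_if(x_i)\lesssim\sqrt{n\log(n+2)},$$
*where $f$ ranges over convex $1$-Lipschitz functions on $\mathbb R^4$ with $|f(0)|\le1$.*

*Proof of the upper bound for $m=5$.* Normalize as in (2). A sampled key with $p_x<1$ contributes $c_xN(y_x/\|y_x\|_1)$, where $c_x=\|y_x\|_1/p_x\le5/k$. On the hyperplane of the simplex, $N$ is a convex $O(1)$-Lipschitz function of four coordinates.

Symmetrization, contraction of the coefficients $c_x$, and comparison of signs with Gaussians give
$$\mathrm{NRMSE}_a^2\lesssim k^{-2}\,\mathsf E\sup_N\Big(\sum_{x\in S}\gamma_xN(y_x/\|y_x\|_1)\Big)^2 .$$
Given $S$, Theorem 5.2 and Gaussian concentration bound the expectation by $C|S|\log(|S|+2)$. Since $\mathsf E|S|^2\lesssim k^2$, we get $\mathrm{NRMSE}_a^2\lesssim(\log k)/k$ for $k\ge2$. ∎

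### 5.2 Lower bound on sample size with five objectives

The test function is built as in the matching lower bound of Ajtai, Komlós and Tusnády [1], with second derivatives in place of first derivatives.

*Proof of the lower bound for $m=5$.* Fix $s\ge16$. The objectives are the five coordinates. The values are $(x,1)$, where $x$ ranges over the centers of a dyadic grid of $n\gg s$ cells in $[0,1]^4$. We show that $\sum_xp_x\le s$ implies $\mathrm{NRMSE}_a\gtrsim\sqrt{(\log s)/s}$.

*Reduction.* Let $\mathcal V$ be the smooth functions supported in the cube whose Hessians have operator norm at most $2$. They satisfy $|\nabla v|\le1$ and $|v|\le1/4$. For $v\in\mathcal V$, the function
$$|x|^2+v(x)+\textstyle\sum_ix_i+7$$
is convex and at most $16$ on the cube. Its tangent planes there have nonnegative slopes and intercepts, so it equals $N(x,1)$ for a monotone norm $N$. Subtracting the case $v=0$, the error in the average of $v$ is at most $32$ times the ForAll error.

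The set $X'$ of keys with $p_x\le q=2s/n$ contains at least half the keys. Sample these in two stages, first with probability $q$ and then with probability $p_x/q$. Condition on the first-stage indicators $I_x$ and apply Jensen's inequality. It suffices to bound $\mathsf E\sup_{\mathcal V}\xi$ from below, where
$$\xi(v)=\frac1n\sum_{x\in X'}(I_x/q-1)\,v(x).$$

*One level.* Fix a smooth bump $0\le\psi\le1$ supported in the unit cube and equal to $1$ on a subcube of volume $0.9$. Let $\psi_Q$ be its copy on a dyadic cube $Q$ of side $2^{-j}$, for $1\le j\le J=\lfloor\frac14\log_2s\rfloor$.

At each level, a constant fraction of the cubes contain at least $0.2n|Q|$ keys of $X'$ at which $\psi_Q=1$. For these cubes $\xi(\psi_Q)$ has variance $\sigma^2\gtrsim|Q|/s$, and its summands are bounded by $1/s\lesssim\sigma$. Its fourth moment is thus $O(\sigma^4)$. By the Paley–Zygmund inequality, the expected fraction of cubes with
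$$|\xi(\psi_Q)|\ge c\sqrt{|Q|/s}$$
is at least an absolute constant $c_0>0$.

*All levels.* Put $a=c_1/\sqrt J$ and $v_0=0$. Call a level-$j$ cube *active* if $\|D^2v_{j-1}\|\le1$ throughout it, and set
$$v_j=v_{j-1}+a4^{-j}\sum_{Q\text{ active}}\mathrm{sign}(\xi(\psi_Q))\,\psi_Q .$$
Then $\|D^2v_j\|\le1+Ca$, so $v_J\in\mathcal V$ when $c_1$ is small.

The Hessian added at level $j$ is $O(a)$, is $O(a2^j)$-Lipschitz, and has mean zero on each level-$j$ cube. The Hessians added at levels $i\le j$ therefore have $L_2$ inner product $O(a^22^{i-j})$. Hence $\int\|D^2v_j\|^2\lesssim a^2J=c_1^2$.

On a level-$j$ cube, $D^2v_{j-1}$ varies by $O(a)$, so its norm exceeds $1/2$ throughout an inactive cube. For small $c_1$, the inactive cubes are thus always at most a fraction $c_0/2$ of their level. Each level contributes $\gtrsim a4^{-j}\cdot16^j\cdot4^{-j}/\sqrt s$ in expectation, and
$$\mathsf E\,\xi(v_J)\gtrsim aJ/\sqrt s\gtrsim\sqrt{(\log s)/s}.\qquad∎$$

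## 6 Conclusion

For pps samples and finitely many objectives, the closure theorem of [7] extends to monotone norms and no further. With six or more objectives, the same samples give worst-case optimal ForAll summaries among weighted subsets, up to an absolute constant factor in the error. With two to five objectives, dependent selection is asymptotically smaller than any Poisson sample in the worst case.

Our dependent construction is existential. We leave open whether its size can be achieved by an efficient composable scheme.

## Appendix: Proof of Theorem 5.2

The square root of the logarithm comes from a Fourier ellipsoid, as in the matching bounds of [5, 17]. Convex Lipschitz functions do not lie in the required ellipsoid, but their Moreau envelopes do. Where the points are sparse, we linearize the passage back from the envelope. Where they are crowded, we show that the function has an unusually short description.

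We may assume $n$ exceeds any given constant. Put $L=\ln n$, and let $b$ be a power of $4$ with $L^{1/1000}\le b<4L^{1/1000}$. Put $t_j=b^{-j}$, and let $J$ be the first index with $t_J\le n^{-1/2}$. Then $J\log b\asymp L$.

### A.1 Envelopes and their descriptions

Let $\mathcal G$ be the $\mathbb Z^4$-periodic functions with $|g|\le1$ and $1$-Lipschitz gradient. Define
$$Tg(x)=\max_z\{g(z)-\tfrac12|x-z|^2\}.$$
The map $T$ is a contraction in the supremum norm.

Rescale the points into $[1/3,2/3]^4$. Multiplying $f$ by a smooth cutoff and a small constant, and extending periodically, gives $u$ with $|u|\le1$ and $u+|x|^2/4$ convex. The Legendre transform $\varphi$ of $u+|x|^2/2$ has a $2$-Lipschitz gradient. Thus $g=|z|^2/2-\varphi$ lies in $\mathcal G$, and $Tg=u$.

It therefore suffices to treat $f=Tg$ with $g\in\mathcal G$. For such $g$, the function $\varphi=|z|^2/2-g$ is convex with $2$-Lipschitz gradient, and
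$$f(x)+\tfrac12|x|^2=\max_z\{\langle x,z\rangle-\varphi(z)\}.\tag{5}$$

We use the Birman–Solomyak theorem [4]: for fixed $q>2$, the unit ball of the Sobolev space $W^{2,q}([0,1]^4)$ has a $\delta$-net in the supremum norm of size $\exp(O(\delta^{-2}))$.

**Lemma A.1.** *For $n^{-2}\le t\le1$, each $g\in\mathcal G$ can be described to uniform accuracy $t$ by a binary word of length $\ell_g(t)$. Along any geometric sequence of ratio $1/b$ in this range, $\sum_tt^2\ell_g(t)\lesssim b$.*

*Proof.* Let $P_R$ be a smooth even Fourier cutoff that equals $1$ at frequencies $|\omega|\le R$ and $0$ at $|\omega|\ge2R$. It is convolution with a rescaled even Schwartz kernel. So it is bounded on $L_\infty$, and $\|g-P_Rg\|_\infty\lesssim R^{-2}$.

Take $R=Ct^{-1/2}$ and $r=t^{-1/2}/L$. Listing the coefficients of $P_rg$ takes $O((1+r^4)\log(2/t))$ bits.

The function $u=(P_R-P_r)g$ has mean zero and bounded Hessian, and
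$$\|D^2u\|_2^2\lesssim\eta(t):=\sum_{r\le|\omega|\le2R}|\omega|^4|\hat g(\omega)|^2 .$$
Choose $q$ with $1-2/q=1/1000$. Then $\|u\|_{W^{2,q}}^2\lesssim\eta(t)^{2/q}\le b\,(\eta(t)+1/L)$. Recording $\lceil\|u\|_{W^{2,q}}/t\rceil$ and a point of the corresponding net gives
$$\ell_g(t)\lesssim bt^{-2}(\eta(t)+1/L)+\log(2/t).$$
The sequence has $O(L)$ terms. Each frequency occurs in $O(\log L/\log b)=O(1)$ of the sums $\eta(t)$, so $\sum_t\eta(t)\lesssim1$. ∎

By the reduction above, the lemma also describes on $[-1,1]^4$, to accuracy $O(t)$, any convex function $[-2,2]^4\to[0,1]$.

### A.2 Crowded points

Put $K=b^{75}$. Call a dyadic cube $Q$ *dense* if it contains more than $Kn|Q|$ of the points. The maximal dense cubes have total volume at most $1/K$. Each $x_i$ lies in one of them, with side $r_i\gtrsim(Kn)^{-1/4}$.

At level $j\ge1$, call $i$ *sparse* if $r_i^2<t_{j-1}$, *crowded* if $r_i^2\ge L^2t_j$, and *intermediate* otherwise. These classes do not depend on $g$, and each $i$ is intermediate at $O(1)$ levels. All words below are self-delimiting and include their level.

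**Lemma A.2.** *For each $g\in\mathcal G$ there are words $c'_1,\dots,c'_J$ such that $c'_j$ determines $f(x_i)$ within $O(t_j)$ for all $i$ crowded at level $j$, and $\sum_jt_j^2|c'_j|\lesssim b^{-2}$.*

*Proof.* Let $z_i$ be a maximizer in (5) for $x_i$. Then $\nabla\varphi(z_i)=x_i$ and $|z_i-x_i|\le2$. Choose disjoint balls $B(z_a,r_a)$ greedily, in decreasing order of radius. Each $z_i$ lies in some $B(z_a,2r_a)$ with $r_a\ge r_i$, and $\sum_ar_a^4\lesssim1$.

We cover these doubled balls by boxes. Each box gets a *height* $\tau$, which bounds the excess of $\varphi$ over its tangent plane at the center, throughout the doubled box. We will arrange that $\sum\tau^2\lesssim b^{-3}$.

Put $\Lambda=b^6$. For a chosen ball, write $r=r_a$ and
$$\psi(v)=\varphi(z_a+v)-\varphi(z_a)-\langle x_a,v\rangle,\qquad\text{so that}\qquad 0\le\psi(v)\le|v|^2 .$$
Consider the convex envelope of the restriction of $\psi$ to the sphere $|v|=\Lambda r$. Call the ball *round* if this envelope exceeds $r^2$ at $0$, and *flat* otherwise.

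*Round balls.* Some affine function lies below $\psi$ on the sphere and exceeds $r^2$ at $0$. For any $y$ within $r/\Lambda$ of its slope, $\psi(v)-\langle y,v\rangle$ is positive on the sphere and zero at the center, so it has an interior minimum. Hence $\nabla\varphi(B(z_a,\Lambda r))$ has volume $\gtrsim(r/\Lambda)^4$. This is Alexandrov's classical argument.

Each such image lies in $B(x_a,2\Lambda r_a)$, so their union has volume $O(\Lambda^4/K)$. Images of disjoint balls overlap in a null set, because a common point is a point of nondifferentiability of the convex function (5). Vitali's covering lemma, applied to the balls $B(z_a,\Lambda r_a)$, now gives
$$\sum_{a\text{ round}}r_a^4\lesssim\Lambda^{12}/K=b^{-3}.$$
Use one box of height $Cr_a^2$ for each round ball.

*Flat balls.* By Carathéodory's theorem, there is a convex combination $\sum_l\alpha_lv_l=0$ of at most six points of the sphere with $\sum_l\alpha_l\psi(v_l)\le r^2$. We may assume $\alpha_1\ge1/6$. Convexity and $\psi(0)=0$ give $\psi(\pm\alpha_1v_1)\le r^2$.

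Put $e=v_1/|v_1|$. For $|y|\le2r$ and $|s|\le\Lambda r/12$,
$$0\le\psi(y+se)\le\tfrac12\psi(2y)+\tfrac12\psi(2se)\lesssim r^2 .$$
By convexity, the derivative of $\psi(y+se)$ in $s$ is $O(r/\Lambda)$ for $|s|\le8r$.

Cover $B(0,2r)$ by $O(\Lambda^{3/2})$ boxes centered in it, with length $4r$ along $e$ and width $r/\sqrt\Lambda$ in the other directions. Within the quadrupled box, the excess over the tangent plane is $O(r^2/\Lambda)$ on the long axis, by the derivative bound. The same holds on the central cross-section, by smoothness. Convexity extends the bound to the whole doubled box. So we may take $\tau=Cr^2/\Lambda$, and the flat balls contribute
$$\sum\tau^2\lesssim\Lambda^{-1/2}\sum_ar_a^4\lesssim b^{-3}.$$

*The words.* At level $j$, list the boxes of all chosen balls with $r_a^2\ge L^2t_j$. These have $\tau\ge Lt_j$. For each box, record its position, height and tangent plane to accuracy $n^{-10}$, using $O(L)$ bits. Then use Lemma A.1 to describe the excess, rescaled to the standard cube and divided by $\tau$, to accuracy $O(t_j/\tau)$.

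Over all levels, one box contributes $O(\tau^2J/L+b\tau^2)=O(b\tau^2)$ to $\sum_jt_j^2|c'_j|$. The level indices contribute $O(b^{-2})$. This proves the length bound.

The word determines $\varphi$ within $O(t_j)$ on the listed boxes, and these contain $z_i$ for every crowded $i$. Restricting the maximum in (5) to them recovers $f(x_i)$ within $O(t_j)$. ∎

### A.3 The chain

*A union bound.* Suppose a $1$-Lipschitz function $\Phi_c$ of $\gamma$ is attached to each nonempty binary word $c$. Gaussian concentration gives a random $\Gamma\ge0$ with $\mathsf E\Gamma\lesssim1$ such that
$$\Phi_c\le\mathsf E\Phi_c+\Gamma\sqrt{|c|}\qquad\text{for all }c.\tag{6}$$
In particular, a vector $v\in\mathbb R^n$ determined by $c$ satisfies $\langle\gamma,v\rangle\le\Gamma|v|\sqrt{|c|}$. We call $|v|\sqrt{|c|}$ its *cost*.

*Approximations.* For $0\le j\le J$, let $c_j$ be the word of Lemma A.1 at accuracy $t_j$. Let $\mathcal G_j$ consist of the members of $\mathcal G$ within $2t_j$ of the decoded function. These compact convex sets contain $g$ and decrease with $j$.

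Let $g_j$ minimize the energy $\mathcal I(u)=\int_{[0,1]^4}|D^2u|^2$ over $\mathcal G_j$, using the Hilbert–Schmidt norm. Let $z_j(x)$ be a maximizer for $Tg_j(x)$. Both choices are made as functions of $c_j$ alone. We have $\|g_j-g\|_\infty\le3t_j$.

Put $h_j=g_{j+1}-g_j$. Minimality over a convex set gives $\mathcal I(h_j)\le\mathcal I(g_{j+1})-\mathcal I(g_j)$. Thus
$$\sum_j\mathcal I(h_j)\lesssim1,\qquad\|h_j\|_\infty\le6t_j,\qquad\|D^2h_j\|_\infty\le2.\tag{7}$$

Let $A_j(i)$ be the estimate of Lemma A.2 if $i$ is crowded at level $j$, and $Tg_j(x_i)$ otherwise. Then
$$f(x_i)=A_1(i)+\sum_{j=1}^{J-1}\big(A_{j+1}(i)-A_j(i)\big)+O(t_J),$$
and the $j$th increment is $O(t_j)$. Let $\ell_j$ be the combined length of $c_{j-1},c_j,c_{j+1},c'_j,c'_{j+1}$. The two lemmas give
$$\sum_jt_j^2\ell_j\lesssim b^3.\tag{8}$$

The remainder $O(t_J)$ contributes $O(\sqrt n)$ in expectation, and $A_1$ costs $O(\sqrt{nb^3})$. We split the $j$th increment according to the class of $i$ at level $j$.

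*Crowded indices.* These stay crowded at level $j+1$. By Lemma A.2 and Cauchy–Schwarz, their cost is
$$\lesssim\sum_jt_j\sqrt{n(|c'_j|+|c'_{j+1}|)}\lesssim\sqrt{nJ}.$$

*Intermediate indices.* If there are $n_j$ of them at level $j$, then $\sum_jn_j\lesssim n$. By (8), their cost is $\lesssim\sum_jt_j\sqrt{n_j\ell_j}\lesssim\sqrt{nb^3}$.

*Sparse indices: linearization.* Here the increment is $Tg_{j+1}-Tg_j$, and
$$h_j(z_j(x))\le Tg_{j+1}(x)-Tg_j(x)\le h_j(z_{j+1}(x)).\tag{9}$$
Put $s=\sqrt{t_{j-1}}$. Let $Z(x)$ be the convex set of $z$ that come within $6s^2$ of the maximum in (5). It contains $z_{j-1}(x)$, $z_j(x)$ and $z_{j+1}(x)$, and lies in $B(x,4)$. Since $\nabla\varphi$ is $2$-Lipschitz, $|\nabla\varphi(z)-x|\le5s$ on $Z(x)$. So $\nabla\varphi$ maps the $s$-neighborhood of $Z(x)$ into $B(x,7s)$.

A dyadic cube of side $s$ that contains a sparse point contains at most $Kns^4$ points. Put $M=Kb^3$ and $\theta=1/(Mb^3)$. We set aside two kinds of sparse indices.

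1. *Those with $\operatorname{diam}Z(x_i)>Ms$.* The $s$-neighborhood of $Z(x_i)$ then has volume $\gtrsim Ms^4$. Choose one such index per dyadic cube of side $s$. Their neighborhoods lie in a bounded region and have bounded overlap, because of where $\nabla\varphi$ maps them. So there are $O(s^{-4}/M)$ such cubes and $O(n/b^3)$ such indices.

2. *Those with $|\nabla h_j|>\theta s$ somewhere on $Z(x_i)$.* Integration by parts on the torus gives
$$\int|\nabla h_j|^4\lesssim\|h_j\|_\infty^2\,\mathcal I(h_j)\lesssim s^4\,\mathcal I(h_j).$$
Take a maximal $s$-separated set of points where $|\nabla h_j|>\theta s$. By (7), a ball of radius $\theta s/4$ around each contributes $\gtrsim(\theta s)^8$ to the integral. So the set has $O(\theta^{-8}s^{-4}\mathcal I(h_j))$ points per period. Each $x_i$ in question is within $7s$ of the image of one of them under $\nabla\varphi$. Hence there are $O(nK\theta^{-8}\mathcal I(h_j))$ such indices.

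Over all levels we set aside $O(nJ/b^3+nb^{723})=O(nJ/b^3)$ indices. For every other sparse index, $h_j$ varies by at most $M\theta s^2=t_{j+2}$ on $Z(x_i)$.

Put $R_j=t_{j+2}^{-1/2}$, so that $\|h_j-P_{R_j}h_j\|_\infty\lesssim t_{j+2}$. On the sparse indices, write the increment as
$$(P_{R_j}h_j)(z_{j-1}(x_i))+e_j(i).\tag{10}$$
By (9), $e_j(i)$ is $O(t_j)$ on the indices set aside and $O(t_{j+2})$ on the others. Therefore $\sum_j|e_j|^2/t_j^2\lesssim nJ/b^3$. The vector $e_j$ is determined by $c_{j-1},c_j,c_{j+1}$. By (8) and Cauchy–Schwarz, these vectors have total cost $O(\sqrt{nJ})$.

*Sparse indices: the linear terms.* Put $\lambda_j=1+1/(Lt_j^2)$ and
$$\|h\|_{(j)}^2=\sum_\omega(|\omega|^4+\lambda_j)\,|\hat h(\omega)|^2 .$$
Let $a_j^2$ be $\|h_j\|_{(j)}^2$ rounded up to a multiple of $1/L$. By (7), $\sum_ja_j^2\lesssim1$. In particular, each $a_j$ takes $O(\log L)$ bits.

For fixed $c_{j-1}$ and $a_j$, define
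$$\Phi=\sup\Big\{\sum_{i\text{ sparse}}\gamma_i\,(P_{R_j}h)(z_{j-1}(x_i)):\ \|h\|_{(j)}\le a_j,\ \|h\|_\infty\le6t_j\Big\}.$$
This is an $O(t_j\sqrt n)$-Lipschitz function of $\gamma$. The points $z_{j-1}(x_i)$ are fixed, so for each frequency $\omega$ the Gaussian sum of the corresponding character over these points has second moment at most $n$. Cauchy–Schwarz over frequencies gives
$$\mathsf E\Phi\lesssim a_j\Big(\sum_{|\omega|\le2R_j}\frac{n}{|\omega|^4+\lambda_j}\Big)^{1/2}\lesssim a_j\sqrt{n\log b},$$
because $\lambda_j\ge1$ and $R_j^4/\lambda_j\le b^4L$.

Apply (6). The first terms in (10) contribute at most a constant times
$$\sum_ja_j\sqrt{n\log b}+\Gamma\sum_jt_j\sqrt{n(|c_{j-1}|+\log L)}\ \lesssim\ \sqrt{nJ\log b}+\Gamma\sqrt{nJ}.$$
Here we used $\sum_jt_j^2|c_{j-1}|\lesssim1/b$, from Lemma A.1.

All these bounds hold simultaneously for every $g\in\mathcal G$. Adding them and taking expectations gives $O(\sqrt{nJ\log b})=O(\sqrt{n\log n})$. ∎
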